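# Learned cancellations and link recovery in self-tuning networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for reconstructing dynamic networks with direct feedthroughs commonly assume faithfulness, on the grounds that it fails only on a null set of parameters. A self-tuning controller defeats this argument. It can steer an open set of plants to an exact cancellation, so that the limiting spectrum belongs to a different network. We show that reconstruction remains possible.

We consider fully observed Gaussian autoregressive networks of bounded order without algebraic loops. An unknown set of nodes tunes its gains by an unknown law that uses only the observed past. The gains are assumed to settle at a nonrandom stabilizing limit, roughly faster than $t^{-1/4}$, with small steps, and eventually with the zero pattern of that limit.

For every tuning law and almost every plant, a cancellation that is sensitive to the plant at first order leaves a serial correlation that accumulates at least logarithmically. Using this, one algorithm almost surely recovers the exact topology and all delayed links from a single trajectory, provided that the limiting controller gains do not cancel among themselves. This proviso cannot be dropped. It holds automatically when no signal occurs undelayed in the equations of two controllers. In that case the feedthroughs are also oriented up to Markov equivalence.

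## I. Introduction

A basic goal of network identification is to infer, from passive measurements, which signals act directly on which others. For strictly causal linear networks, Granger's test [1] solves this problem [2]. Direct feedthroughs make it harder.

Dimovska and Materassi [3] exhibited a triangle in which two paths cancel and whose spectrum equals that of a network with two links. To exclude such cases they introduced Granger-faithfulness, a dynamic version of the faithfulness assumption of graphical models [4]. Under this assumption their Granger-Embedding Mixed Delay (GEMD) algorithm recovers the topology and orients some feedthroughs. They justify the assumption by showing that it fails only on a set of Lebesgue measure zero.

This justification is weakest in controlled systems, which are often built to cancel paths [5]–[7]. Indeed, the triangle of [3] is an ideal feedforward compensator. A self-tuning regulator [8] can find the cancelling gain without being told the plant, and then the network converges to the exceptional set with probability one.

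Existing remedies do not cover this situation. Cancellation in a triangle cannot be detected from conditional independences [9], and the weaker assumptions of [10], [11] exclude it. Faithfulness can be avoided by using non-Gaussian noise [12], equal variances [13] or interventions [14], none of which we assume. Methods for nonstationary data exploit changing mechanisms under a faithfulness condition of their own [15], whereas here the changes die out. Fluctuations about an equilibrium can reveal pathways concealed by perfect adaptation [16], but here the entire stationary law is that of the wrong network.

We use a different fact: the controller has to learn the cancellation from the same data that the observer sees. Its estimation errors therefore leak through the cancelled link. Our first contribution is an identity for this leak, valid for almost every plant, whose leading term does not depend on the tuning law (Theorem IV.3).

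Our second contribution is a reconstruction algorithm that knows neither the tuning law nor the location of the controllers. It applies to fully observed Gaussian networks of bounded order without algebraic loops, whose gains settle at a stabilizing limit in the sense of Definition 2. Suppose that the limiting controller gains are non-degenerate, a condition that does not involve the plant. Then, for almost every plant, the output eventually has no false positive and no false negative links (Theorem IV.1). If no signal occurs undelayed in two controller equations, the algorithm also recovers the Markov equivalence class (Theorem V.1).

To our knowledge, these are the first consistent reconstruction results for networks that are driven to unfaithfulness by an unknown learning rule. They concern consistency only. We also show that, in general, evidence cannot accumulate faster than logarithmically.

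Several ingredients have precedents. Mixing over a prior to obtain a lower bound at almost every parameter underlies the work of Le Cam [17], Rissanen [18] and Lai [19]. Selecting the sparsest ordering is due to Raskutti and Uhler [10]. The first-order behavior of vanishing partial correlations was studied in [20], [21].

Section II gives the model. Section III shows what cannot be recovered. Section IV presents the algorithm and its consistency, and Section V treats orientation. The longer proofs are in the Appendix.

## II. Background and Problem Statement

Let $y(t)\in\mathbb R^n$ be the observed signals, and let $p\ge0$ be a known bound on the delays. Put $x(t)=(y(t),y(t-1),\dots,y(t-p))$. Its coordinates are indexed by $W=V\cup L$, where $V=\{1,\dots,n\}$ indexes the *present* variables and $L$ the *lagged* ones. An *order* is a total order $\prec$ on $V$, with all lagged variables placed first.

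**Definition 1 (Self-tuning network).** A self-tuning network starts from a fixed state $x(0)$ and evolves by
$$y_k(t)=\sum_{l\prec k}B_{kl}(t)x_l(t)+e_k(t),\qquad k\in V,\ t\ge1,$$
for a fixed order $\pi$. The noises $e_k(t)\sim\mathcal N(0,\sigma_k^2)$ are mutually independent, with $\sigma_k^2>0$. There are two kinds of nodes.

- A *plant node* $k\notin C$ has constant coefficients $B_{kl}(t)=\theta_{kl}$ on a fixed set $pa(k)$, and zero coefficients elsewhere.
- The rows of $B(t)$ indexed by the *controllers* $C\subseteq V$ form a matrix $K(t)$, which is a Borel function of $y(1),\dots,y(t-1)$. These functions are the *tuning law*.

The *plant* $\theta$ consists of the coefficients $\theta_{kl}$ and all $n$ noise variances. The tuning law does not depend on $\theta$. We write $\mathbb P_\theta$ for the law of the trajectory.

**Definition 2 (Settling).** For a constant matrix $\kappa$, let $\Omega_\kappa$ be the event that $K(t)$ has the zero pattern of $\kappa$ for all large $t$ and that, for some $\gamma>0$,
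$$\sum_t t^{\gamma}\Big(|K(t)-\kappa|^4+|K(t+1)-K(t)|^2\Big)<\infty. \tag{1}$$

For example, (1) holds if the error is $O(t^{-a})$ and the steps are $O(t^{-2a})$ for some $a>1/4$. This is weaker than the usual least-squares rate. The limit $\kappa$ may depend on $\theta$ in any way.

Let $B$ be the coefficient matrix with $\kappa$ in place of $K(t)$. Write $A=[I\ \ 0]-B=[A_0\ \cdots\ A_p]$ and $A(z)=\sum_dA_dz^{-d}$. We call $\kappa$ *stabilizing* if $\det A(z)\neq0$ for $|z|\ge1$. The limit network has the form of a recursive Linear Dynamic Influence Model [3], with transfer functions $-A_{ki}(z)/A_{kk}(z)$.

**Problem Statement.** *From one trajectory of a self-tuning network, and with no knowledge of $\pi$, $C$, $\theta$ or the tuning law, learn the graph of the limit network.*

### A. Graphs associated with the limit network

The *lag graph* $G$ has vertex set $W$ and an edge $l\to k$ whenever $B_{kl}\ne0$. We write $pa(k)$ for the parents of $k$ and put $fa(k)=pa(k)\cup\{k\}$. Throughout, we discard the null set of plants for which some $\theta_{kl}$ vanishes.

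Edges from lagged variables have a known direction. Hence the skeleton of $G$ determines the network topology, the pairs joined by a feedthrough, and the direction and lag of every delayed term. Two lag graphs are *Markov equivalent* if they have the same skeleton and the same colliders $i\to k\leftarrow j$ with $i,j$ non-adjacent [22].

### B. Residuals and scores

Let $\Sigma\succ0$ be the stationary covariance of $x(t)$ in the limit network. For linear or quadratic forms in $x$, let $\langle\cdot,\cdot\rangle$ denote covariance under $\mathcal N(0,\Sigma)$. Linear forms satisfy
$$\langle fg,f'g'\rangle=\langle f,f'\rangle\langle g,g'\rangle+\langle f,g'\rangle\langle g,f'\rangle. \tag{2}$$
Let $r_{j|U}=x_j-\sum_{i\in U}b_{ji|U}x_i$ be the residual of $x_j$ after projection on the variables in $U$. For $U\supseteq L$, the numbers $b_{ji|U}$ are the Wiener filter coefficients that GEMD examines.

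**Definition 3 (Scores and probes).** Let $j\in V$, $L\subseteq U\subseteq W\setminus\{j\}$ and $i\in U$. The *link score* of $b_{ji|U}$ is $r_{j|U}\,r_{i|U\setminus i}$. The *variance score* is $r_{j|U}^2$. A *probe* is a score or a product $r_{j|U}\,x_i$.

For a quadratic form $\xi$, put $\xi_t=\xi(x(t))-\mathbb E\xi$, with the mean taken under $\mathcal N(0,\Sigma)$. A bar denotes a running mean, so $\bar\xi_t=t^{-1}\sum_{s\le t}\xi_s$. Let $\hat\Sigma_t=t^{-1}\sum_{s\le t}x(s)x(s)^T$. If $\xi$ is the link score of $b_{ji|U}$, the normal equations give
$$b_{ji|U}(\hat\Sigma_t)=b_{ji|U}+\frac{\bar\xi_t}{\|r_{i|U\setminus i}\|^2}+O(|\hat\Sigma_t-\Sigma|^2). \tag{3}$$

Fix any order, and let $\varepsilon_k$ be the residual of $x_k$ on its predecessors. For the true order, $\varepsilon_k=\sum_lA_{kl}x_l$. The *block* of $k$ is $\varepsilon_k\operatorname{span}\{x_l:l\preceq k\}$. It has a basis consisting of the variance score and the link scores of $k$, taken with $U$ the set of predecessors of $k$.

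By (2), distinct blocks are orthogonal. Their sum $\mathcal H$ is the orthogonal complement of the quadratic forms in the lagged variables, so it does not depend on the order. Orthogonal complements below are taken in $\mathcal H$.

A graph *fits* an order if parents precede children and each $\varepsilon_k$ involves only the variables in $fa(k)$. For such a graph $G$ and a set $C\subseteq V$, define
$$\mathcal T(G)=\sum_{k\in V}\varepsilon_k\operatorname{span}\{x_l:l\in fa(k)\},\qquad \mathcal T_C=\sum_{k\in C}\varepsilon_k\operatorname{span}\{x_l:l\in pa(k)\}.$$
Working block by block gives three facts.

- The dimension of $\mathcal T(G)$ is $n$ plus the number of edges.
- $\mathcal T(G)^\perp$ is spanned by the link scores of the omitted edges.
- $\mathcal T_C^\perp$ is spanned by those scores, all variance scores, and the link scores of the nodes outside $C$.

## III. Limits of reconstruction in self-tuning networks

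Consider the triangle of [3], with its middle node running a gradient rule:
$$\begin{aligned}&y_1=e_1,\qquad y_2=a_ty_1+e_2,\qquad y_3=cy_1+by_2+e_3,\\ &a_{t+1}=a_t-y_1(t)y_3(t)/t,\qquad a_1=0.\end{aligned} \tag{4}$$
At the constant gain $a=-c/b$, the signals $y_1$ and $y_3$ are independent. The network then has the same law $\mathbb Q$ as the time-invariant collider $y_1\to y_2\leftarrow y_3$ with
$$\text{gains }\Big(a,\ \frac{b\sigma_2^2}{v}\Big),\qquad \text{variances }\Big(\sigma_1^2,\ \frac{\sigma_2^2\sigma_3^2}{v},\ v\Big),\qquad v=b^2\sigma_2^2+\sigma_3^2. \tag{5}$$
For $b\ne0$ this change of parameters is a diffeomorphism, so it preserves null sets.

**Proposition III.1.** *Let $b\sigma_1^2>1/2$ and $c\neq0$. Then (4) settles at $-c/b$ almost surely. Moreover:*

*(a) If a method that uses only $\hat\Sigma_N$ (here $p=0$) returns the collider with probability tending to one under $\mathbb Q$, then it does so under (4) as well.*

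*(b) For any method, the error probabilities under (4) and under $\mathbb Q$ after $N$ samples add up to at least $N^{-O(1)}$.*

*Proof.* See Appendix A. ∎

Thus a covariance method that is consistent for almost every time-invariant network fails for almost every plant in an open set. A successful method must use more than the final sample covariance.

There is also an absolute obstruction. Controllers can cancel one another's gains without learning anything.

**Proposition III.2.** *No method is consistent for the skeleton, at almost every plant, in every self-tuning network that settles at a stabilizing limit.*

*Proof.* Such a method would return the collider for almost all parameters of the collider network without controllers. Now make nodes 2 and 3 of the triangle controllers, with constant nonzero gains $a$, $b$ and $c=-ab$. By (5) and Fubini's theorem, there is a pair $(a,b)$ for which the method returns the collider at almost all noise variances. The true graph is the triangle. ∎

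**Definition 4 (Non-degenerate and decoupled controllers).** Let $A_C$ consist of the controller rows of $A$. It depends only on $\kappa$.

- The limit $\kappa$ is *non-degenerate* if every square submatrix of $A_C$ with at most one lagged column is nonsingular whenever its determinant expansion has a nonzero term.
- A set of nodes is *decoupled* if the sets $fa(k)\cap V$ of its members are pairwise disjoint.

Decoupled controllers are non-degenerate, because each such determinant has at most one nonzero term. A single controller with any inputs is decoupled. So is any family of strictly causal controllers. Neither condition restricts cancellations that involve the plant.

## IV. Reconstruction without Granger-faithfulness

### A. The Learning Trace algorithm

For quadratic forms $\xi$ and $\zeta$, define
$$D_T(\xi,\zeta)=\sum_{t=2}^T\xi_t\,\bar\zeta_{t-1},\qquad R_T(\xi,\zeta)=\sum_{t<T}\bar\xi_t\bar\zeta_t,\qquad R_T(\zeta)=R_T(\zeta,\zeta).$$
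The statistic $D_T$ measures whether past sampling errors in $\zeta$ predict the present value of $\xi$.

Given $N$ samples, put $T=\lfloor N^{1/5}\rfloor$ and compute all residuals and means with $\hat\Sigma_N$ in place of $\Sigma$. A score $\xi$ *passes* if
$$|D_T(\xi,\zeta)|\le\big(\log T+R_T(\zeta)\big)^{3/4}\quad\text{for every probe }\zeta. \tag{6}$$

**Learning Trace (LT) Algorithm**

1. For each order, regress every present variable on its predecessors. Form the graph of the coefficients whose modulus exceeds $N^{-1/5}$.
2. Retain the order if its variance scores and the link scores of all its omitted edges pass.
3. Output the retained orders with the fewest edges, together with their graphs.

**Theorem IV.1 (Exact topology).** *For every self-tuning network, with any tuning law, there is a Lebesgue-null set $\mathcal Z$ of plants with the following property. Let $\theta\notin\mathcal Z$, and let $\kappa$ be stabilizing and non-degenerate, with lag graph $G$. Then, $\mathbb P_\theta$-almost surely on $\Omega_\kappa$, for all large $N$ the output of LT contains $G$, and every output graph has the skeleton of $G$.*

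The null set depends on the tuning law but not on $\kappa$. The limit network may be unfaithful at every plant for which the law settles.

In the rest of this section, $\kappa$ is stabilizing, unprimed objects refer to the true order, and asymptotic statements hold almost surely on $\Omega_\kappa$. Appendix B shows that replacing $\Sigma$ by $\hat\Sigma_N$ changes $D_T$ and $R_T$ by $o(1)$. We therefore work with $\Sigma$.

### B. The trace of a learned cancellation

Appendix B also proves, for all quadratic forms, that
$$R_T(\xi,\zeta)+T\bar\xi_T\bar\zeta_T=D_T(\xi,\zeta)+D_T(\zeta,\xi)+\big(\langle\xi,\zeta\rangle+o(1)\big)\log T. \tag{7}$$
The next lemma shows that scores orthogonal to the tuned directions eventually pass the test.

**Lemma IV.2.** *If $\xi\in\mathcal T_C^\perp$, then $D_T(\xi,\zeta)=O(1+R_T(\zeta)^{2/3})$ for every quadratic form $\zeta$.*

*Proof.* See Appendix C. ∎

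The *plant directions* are the probes $\varepsilon_kx_l$ with $k\notin C$ and $l\in pa(k)$, together with $\varepsilon_k^2$ for $k\in V$. There is one for each coordinate of $\theta$, and all lie in $\mathcal T_C^\perp$. If $\xi$ is a link score and $\zeta$ a plant direction, then $\langle\xi,\zeta\rangle$ is a positive multiple of the derivative of the Wiener coefficient in that coordinate, with $\kappa$ held fixed.

**Theorem IV.3 (Trace identity).** *For every self-tuning network there is a null set $\mathcal Z$ such that the following holds for $\theta\notin\mathcal Z$ and every stabilizing $\kappa$. Let $\xi$ be the link score of a Wiener coefficient that vanishes in the limit network, and let $\zeta$ be a plant direction. Then, almost surely on $\Omega_\kappa$,*
$$D_T(\xi,\zeta)=-\langle\xi,\zeta\rangle\log T+o\big(\log T+R_T(\xi)+T\bar\xi_T^2\big). \tag{8}$$

The full proof is in Appendix D, and its idea is as follows. Since the coefficient vanishes, (3) shows that $\bar\xi_t$ is essentially a function of the data alone. In contrast, $\bar\zeta_t$ is essentially the error of a Bayes estimate of the plant, which no function of the data can predict. Hence $R_T(\xi,\zeta)$ is negligible, and the logarithmic term in (7) must be balanced by $D_T(\xi,\zeta)$.

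Let $\mathcal S$ be an infinite set of horizons. Call $\xi\in\mathcal H$ *quiet along $\mathcal S$* if $D_T(\xi,\zeta)=o(\log T+R_T(\zeta))$ along $\mathcal S$ for every probe $\zeta$. The quiet forms make up a linear space. It contains $\mathcal T_C^\perp$ and every score that passes (6) along $\mathcal S$.

**Corollary IV.4.** *Let $\theta\notin\mathcal Z$. If the link score $\xi$ of a vanishing coefficient is quiet along some $\mathcal S$, then $\xi$ is orthogonal to every plant direction.*

*Proof.* Let $\zeta$ be a plant direction. Both $\xi$ and $\zeta$ are quiet probes. Applying (7) to $(\xi,\xi)$ and to $(\zeta,\zeta)$ shows that $R_T(\xi)+T\bar\xi_T^2$ and $R_T(\zeta)$ are $O(\log T)$ along $\mathcal S$. Quietness now gives $D_T(\xi,\zeta)=o(\log T)$ along $\mathcal S$, and (8) forces $\langle\xi,\zeta\rangle=0$. ∎

### C. From the tests to the graph

Two deterministic lemmas complete the argument. The first is where non-degeneracy is used.

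**Lemma IV.5.** *Let $\kappa$ be non-degenerate. If the link score of a vanishing coefficient is orthogonal to every plant direction, then it is orthogonal to $\mathcal T(G)$.*

*Proof.* See Appendix E. ∎

A coefficient can vanish to second order without vanishing identically, so a single test need not decide whether a link is absent. The second lemma compares whole graphs. In it, edges are allowed to have zero coefficients.

**Lemma IV.6.** *Let $G$ and $G'$ fit the orders $\pi$ and $\pi'$, and suppose that $\mathcal T(G)=\mathcal T(G')$.*

*(a) The two graphs have the same skeleton.*

*(b) If they are not Markov equivalent, there are an initial segment $V'\subseteq V$ of $\pi'$ and an edge $s\to k$ of $G$ within $V'$ such that*
$$b_{ks|U}=0\qquad\text{and}\qquad r_{k|U}\,x_s\in\mathcal T(G).$$
*Here $U$ consists of $L$ and the $\pi$-predecessors of $k$ in $V'$.*

*Proof.* See Appendix F. ∎

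*Proof of Theorem IV.1.* Appendix B gives $\hat\Sigma_N-\Sigma=O(N^{-1/4})$. Hence Step 1 eventually assigns to each order the graph of its nonzero coefficients under $\Sigma$. For $\pi$ this graph is $G$, and Lemma IV.2 shows that $\pi$ is eventually retained.

There are finitely many orders, so it suffices to consider an order $\pi'$, with graph $G'$, that is retained infinitely often. The link scores of its omitted edges belong to vanishing coefficients and are quiet along the corresponding horizons. By Corollary IV.4 and Lemma IV.5, they are orthogonal to $\mathcal T(G)$. They span $\mathcal T(G')^\perp$, so
$$\mathcal T(G)\subseteq\mathcal T(G').$$
Thus $G'$ has at least as many edges as $G$, and $G$ is in the output. If $G'$ is also in the output, the two spaces have the same dimension and coincide. Lemma IV.6(a) finishes the proof. ∎

## V. Orientation inference in LT

Call a node *active* in an order if one of its link scores fails (6). We add one step to the algorithm.

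4. Discard every output order whose active nodes are not decoupled in its graph.

**Theorem V.1 (Orientation).** *In Theorem IV.1, suppose also that the controllers are decoupled in $G$. Then, almost surely on $\Omega_\kappa$, for all large $N$ the graph $G$ survives Step 4, and every surviving graph is Markov equivalent to $G$.*

In particular, the colliders of Types A and B in [3] are recovered. No finer guarantee is possible for the whole class, since without controllers Markov equivalent graphs generate the same laws.

*Proof.* By Lemma IV.2, the active nodes of $\pi$ are eventually controllers, so $\pi$ survives.

Let $\pi'$ survive infinitely often. Choose an infinite set $\mathcal S$ of horizons on which it survives with a fixed active set $C'$, and let primes refer to $\pi'$. We already know that $\mathcal T(G)=\mathcal T(G')$. Both $\mathcal T_C^\perp$ and $(\mathcal T'_{C'})^\perp$ are quiet along $\mathcal S$. Hence so is $\mathcal D^\perp$, where $\mathcal D=\mathcal T_C\cap\mathcal T'_{C'}$.

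*The elements of $\mathcal D$.* Write such an element as
$$\sum_{c\in C}\varepsilon_cf_c=\sum_{d\in C'}\varepsilon'_df'_d, \tag{9}$$
where $f_c$ and $f'_d$ are linear forms in the respective parents. We claim that $\varepsilon_c=\varepsilon'_c$ whenever $f_c$ involves a present variable.

Set the lagged variables to zero, and mark the result by $\circ$. By decoupling, the nonzero terms on each side of (9) then involve disjoint sets of variables. Join two variables if their product occurs in the polynomial. The variables of $f_c^\circ$ form a proper subset of those of $\varepsilon_c^\circ$, and each is joined to all the remaining ones. So each nonzero term corresponds to one connected component.

It follows that $\varepsilon_c^\circ f_c^\circ=(\varepsilon'_d)^\circ(f'_d)^\circ$ for some $d$. Unique factorization and a comparison of supports show that $\varepsilon_c^\circ$ and $(\varepsilon'_d)^\circ$ are proportional. A form orthogonal to the lagged variables is determined by its present part, so $\varepsilon_c$ and $\varepsilon'_d$ are proportional. Among the variables occurring in $\varepsilon_c$, only $x_c$ is correlated with it. Therefore $d=c$, and the claim follows.

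*Markov equivalence.* Suppose that $G'$ is not Markov equivalent to $G$. Take $V',s,k,U$ from Lemma IV.6(b), and put $\xi=r_{k|U}\,r_{s|U\setminus s}$. Let $\tau$ be the order that lists $V'$ according to $\pi$ and then the other nodes according to $\pi'$. The score $\xi$ lies in the $\tau$-block of $k$. We show that it is orthogonal to each term $\varepsilon_cf_c$ of (9).

If $f_c$ involves only lagged variables, this follows from (2), since both factors of $\xi$ are orthogonal to those variables. Otherwise $\varepsilon_c=\varepsilon'_c$. The parents of $c$ then precede $c$ in both $\pi$ and $\pi'$, and hence in $\tau$. Every $\tau$-predecessor of $c$ precedes it in $\pi$ or in $\pi'$, and so is orthogonal to $\varepsilon_c$. Thus $\varepsilon_c$ is also the $\tau$-residual of $c$, and $\varepsilon_cf_c$ lies in the $\tau$-block of $c$. Finally $c\ne k$, because $x_s$ occurs in $\varepsilon_k$ but not in $r_{k|U}$.

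Hence $\xi\in\mathcal D^\perp$ is quiet. Corollary IV.4 and Lemma IV.5 give $\xi\perp\mathcal T(G)$. This contradicts
$$\langle\xi,\,r_{k|U}x_s\rangle=\|r_{k|U}\|^2\,\|r_{s|U\setminus s}\|^2>0. \qquad ∎$$

**Example V.2.** Return to (4), with $b\sigma_1^2>1/2$ and $\theta\notin\mathcal Z$. The cancelled coefficient has score $\xi=x_1x_3$. For the plant direction $\zeta=\varepsilon_3x_1$ we have $\langle\xi,\zeta\rangle=\sigma_1^2\sigma_3^2>0$. So $\xi$ is not quiet along any $\mathcal S$, and the collider is eventually rejected.

An order that survives Step 4 infinitely often must therefore have $\mathcal D\neq\{0\}$. Since $\mathcal T_C$ is spanned by $\varepsilon_2x_1$, the claim in the proof gives $\varepsilon'_2=\varepsilon_2$. This forces the order $1,2,3$. Thus LT recovers and orients all three links, although the triangle has no collider with non-adjacent parents.

## VI. Conclusion

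The measure-zero argument for Granger-faithfulness does not apply to gains that are tuned to the plant. In the class studied here, it can be replaced by a measure-zero statement about the plant alone, valid for every tuning law. With non-degenerate controllers, the topology is recoverable even when the limiting spectrum points to a different graph. With decoupled controllers, so is the Markov equivalence class.

The algorithm searches over all orders, and Proposition III.1(b) rules out exponentially small error probabilities in general. The results do not cover hidden nodes, models of infinite autoregressive order, or controllers with private information about the plant. They also exclude gains that tend to zero without being switched off, and random limits with a continuous distribution.

## VII. Appendix

### A. Proof of Proposition III.1

Put $d_t=a_t+c/b$ and $\lambda=b\sigma_1^2$. Then
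$$d_{t+1}=(1-by_1^2/t)\,d_t-y_1(be_2+e_3)/t.$$
The moments $m_q(t)=\mathbb E d_t^q$ satisfy
$$\begin{aligned}m_2(t+1)&=(1-2\lambda/t+O(t^{-2}))\,m_2(t)+O(t^{-2}),\\ m_4(t+1)&=(1-4\lambda/t+O(t^{-2}))\,m_4(t)+O(t^{-2})\,m_2(t)+O(t^{-4}).\end{aligned}$$
Since $\lambda>1/2$, we get $m_2(t)=O(t^{-1})$ and $m_4(t)=O(t^{-2})$. Also $\mathbb E(a_{t+1}-a_t)^2=O(t^{-2})$. So the sum in (1) has finite mean for $\gamma=1/2$. The limit is nonzero, so the network settles.

Let $\mathbb P$ be the law of (4). Step $t$ contributes $\sigma_1^2m_2(t)/(2\sigma_2^2)=O(1/t)$ to the relative entropy of $\mathbb P$ with respect to $\mathbb Q$. The total after $N$ steps is $\mathrm{KL}=O(\log N)$. By the Bretagnolle–Huber inequality [23], the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. This proves (b).

For (a), let $\mathbb P'$ draw the first $\lfloor N/2\rfloor$ samples from $\mathbb P$ and the rest independently from $\mathbb Q$. The relative entropy of $\mathbb P$ with respect to $\mathbb P'$ is bounded. Hence events whose $\mathbb P'$-probability tends to zero also have $\mathbb P$-probability tending to zero.

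Let $X_N=\sqrt N(\hat\Sigma_N-\Sigma)$. The central limit theorem holds in total variation when some convolution power has a density [24], as is the case for Wishart sums. So under $\mathbb Q$, $X_N$ converges in total variation to a nondegenerate Gaussian.

Under $\mathbb P'$, the same is true of the contribution of the second half of the sample. The contribution of the first half is independent of it. It is also tight, because its summands have bounded second moments and conditional means of expected size $O(t^{-1/2})$.

Sets whose measure tends to zero under one nondegenerate Gaussian do so under any other, uniformly over bounded shifts. Thus events determined by $X_N$ that are asymptotically null under $\mathbb Q$ are so under $\mathbb P'$, and hence under $\mathbb P$. ∎

### B. Pathwise estimates

In Appendices B–D, estimates hold almost surely on $\Omega_\kappa$, with constants that may depend on the path. Let $\mathcal F_t$ be generated by the data up to time $t$, and put $\delta_t=K(t)-\kappa$. By (1), $\delta_t=O(t^{-\gamma/4})$ and, for every $a$,
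$$|\delta_t|\log^at\in\ell^4,\qquad |\delta_{t+1}-\delta_t|\log^at\in\ell^2. \tag{10}$$

We use two standard facts.

- **(M)** If $\mu_t$ has conditional mean zero and finite conditional variance $v_t$, then almost surely $\sum_{t\le T}\mu_t=O\big(1+(\sum_{t\le T}v_t)^{2/3}\big)$. This follows from local martingale convergence and Kronecker's lemma [25].
- **(H)** Hardy's inequality: $\sum_{t\le T}|\bar a_t|^q\le(\frac q{q-1})^q\sum_{t\le T}|a_t|^q$ for $q>1$.

**Lemma VII.1.** *There is $\rho\in(0,1)$ such that the following hold, where $\omega_0=1$ and $\omega_t=\rho\omega_{t-1}+1+|e(t)|^2$.*

*(a) We have $1+|x(t)|^2=O(\omega_t)$ and $\omega_t=O(\log t)$. Time averages of polynomials in $x(t)$ converge to their means under $\mathcal N(0,\Sigma)$.*

*(b) Let $h_t$ be adapted. On paths where $h_t$ is bounded and $h_t-h_{t-1}=O(t^{-1}\log t)$,*
$$\sum_{t\le T}\omega_th_t^2=O\Big(1+\sum_{t\le T}h_t^2\Big).$$

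*(c) The matrix $M_t=x(t)x(t)^T-\Sigma$ can be written as*
$$M_t=\mu_t+\eta_t+Y_{t-1}-Y_t. \tag{11}$$
*Here $\mu_t$ is a martingale difference with conditional variance $O(\omega_{t-1})$, $\eta_t=O(|\delta_t|\log t)$, and $Y_t=O(\log t)$. Moreover, $\hat\Sigma_t-\Sigma$ is $O(t^{-1/4})$ and belongs to $\ell^4$.*

*Proof.* (a) There are no algebraic loops, so $x(t)=\mathcal A_tx(t-1)+\mathcal B_te(t)$ with $\mathcal A_t,\mathcal B_t$ polynomial in $K(t)$. These matrices differ from their limits $\mathcal A,\mathcal B$ by $O(|\delta_t|)$. By stability, there are a norm and $\rho<1$ with $\|\mathcal A\|<\rho$. For large $t$ we get $\|x(t)\|\le\rho\|x(t-1)\|+O(|e(t)|)$, which gives the first bound. Gaussian tails give the second.

Let $\tilde x(t)$ be the stationary solution of the limit network, driven by the same noise. The difference $x(t)-\tilde x(t)$ obeys a stable recursion with input $O(|\delta_t|\sqrt{\log t})$. It therefore decays like a power of $t$. The ergodic theorem for $\tilde x$ gives the last assertion.

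(b) Choose $\rho<\rho'<1$. Then $h_t^2\le(\rho'/\rho)h_{t-1}^2+O(t^{-2}\log^2t)$, so
$$\omega_th_t^2\le\rho'\omega_{t-1}h_{t-1}^2+\frac{\rho'}{\rho}(1+|e(t)|^2)h_{t-1}^2+O(t^{-2}\log^3t).$$
By (M) and the boundedness of $h$, the middle terms sum to $O(1+\sum h_{t-1}^2)$. Sum the inequality and move the first term to the left.

(c) We use the Poisson-equation decomposition familiar from stochastic approximation [26]. Put $\mathcal L(M)=\mathcal AM\mathcal A^T$. Since $\Sigma=\mathcal L(\Sigma)+\mathcal B\operatorname{Cov}(e)\mathcal B^T$,
$$\mathbb E[M_t\mid\mathcal F_{t-1}]=\mathcal L(M_{t-1})+O(|\delta_t|\omega_{t-1}).$$
The conditional variance of $M_t$ is $O(\omega_{t-1})$. Subtracting $\mathcal L(M_t)$ from $M_t$ and applying $(I-\mathcal L)^{-1}$ gives (11), with $Y_t=(I-\mathcal L)^{-1}\mathcal L(M_t)$.

By (M), $\bar\mu_t=O(t^{-1/3}\log t)$. By (10), $\eta\in\ell^4$. Hence $\bar\eta\in\ell^4$ by (H), and $\bar\eta_t=O(t^{-1/4})$ by Hölder's inequality. The telescoping term contributes $O(t^{-1}\log t)$ to the running mean. ∎

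For any quadratic form $\zeta$, the lemma gives $\zeta_t=O(\log t)$ and $\bar\zeta_t=O(t^{-1/4})$. In particular, part (b) applies to $h_t=\bar\zeta_t$.

*Proof of (7).* Direct expansion gives
$$t\bar\xi_t\bar\zeta_t-(t-1)\bar\xi_{t-1}\bar\zeta_{t-1}=\frac{t-1}{t}\big(\xi_t\bar\zeta_{t-1}+\zeta_t\bar\xi_{t-1}-\bar\xi_{t-1}\bar\zeta_{t-1}\big)+\frac{\xi_t\zeta_t}{t}.$$
Replacing $(t-1)/t$ by $1$ causes a summable error $O(t^{-5/4}\log t)$. By part (a) and summation by parts, $\sum_{t\le T}\xi_t\zeta_t/t=(\langle\xi,\zeta\rangle+o(1))\log T$. Summing over $t$ proves (7). ∎

*The plug-in error.* The coefficients and means of the probes are smooth functions of $\Sigma$. Using $\hat\Sigma_N$ changes each $\zeta_t$ and $\bar\zeta_t$ with $t\le T$ by $O(N^{-1/4}\log T)$. So it changes $D_T$ and $R_T$ by $O(TN^{-1/4}\log^2T)=o(1)$.

### C. Proof of Lemma IV.2

Let $\delta_{t,k}$ be row $k$ of $\delta_t$, taken to be zero for plant nodes. Then $\varepsilon_k(x(t))=e_k(t)+\delta_{t,k}x(t)$. The noise $e_k(t)$ is independent of $\mathcal F_{t-1}$ and of the variables preceding $k$ at time $t$.

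Put $h_t=\bar\zeta_t$ and $R=R_T(\zeta)$. We use two bounds for contributions to $\sum\xi_th_{t-1}$.

- A martingale difference with conditional variance $O(\omega_{t-1})$ contributes $O(1+R^{2/3})$, by (M) and Lemma VII.1(b).
- A sequence in $\ell^2$ contributes $O(\sqrt R)$.

By linearity, it suffices to treat two kinds of $\xi$. If $\xi=\varepsilon_k^2$, then
$$\xi_t=\big(e_k(t)^2-\sigma_k^2\big)+2e_k(t)\,\delta_{t,k}x(t)+\big(\delta_{t,k}x(t)\big)^2. \tag{12}$$
The first two terms are martingale differences of the stated kind. The last is in $\ell^2$ by (10).

Otherwise $\xi=\varepsilon_kf$, where $f$ is a linear form in the predecessors of $k$ that is orthogonal to the parents of $k$ if $k\in C$. Viewing $f$ as a row vector,
$$\xi_t=e_k(t)f(x(t))+\delta_{t,k}\Sigma f^T+\delta_{t,k}M_tf^T.$$
The first term is again such a martingale difference. The second vanishes for large $t$, because $\delta_{t,k}$ is eventually supported on $pa(k)$.

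Insert (11) in the third term. Since $\delta_t$ is $\mathcal F_{t-1}$-measurable, the part from $\mu_t$ is a martingale difference. The part from $\eta_t$ is in $\ell^2$. After summation by parts, the part from $Y_{t-1}-Y_t$ contributes
$$O\Big(1+\sum_{t<T}|h_t|\,|\delta_{t+1}-\delta_t|\log t+\sum_{t<T}|h_t-h_{t-1}|\,|\delta_t|\log t\Big).$$
The first sum is $O(\sqrt R)$ by (10). The second converges, since $\delta_t=O(t^{-\gamma/4})$. ∎

### D. Proof of Theorem IV.3

Fix a triple $(j,i,U)$. Put $g_t=b_{ji|U}(\hat\Sigma_t)$, with $g_t=0$ when this is undefined. It is a function of the data alone. Fix also a coordinate $\vartheta$ of $\theta$, with plant direction $\zeta$.

**Step 1: the null set.** Hold the other coordinates of $\theta$ fixed, put a prior on $\vartheta$, and let $\phi_t$ be the posterior mean. The likelihood is the product of the Gaussian densities of the $e_k(t)$. The tuning law does not depend on $\theta$, so only the factors of one node involve $\vartheta$. There are two cases.

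*A coefficient $\vartheta=\theta_{kl}$.* Use the prior $\mathcal N(0,\sigma_k^2)$. Put $u_t=e_k(t)x_l(t)$ and $J_t=1+\sum_{s\le t}x_l(s)^2$. The posterior variance is $\sigma_k^2/J_t$, and
$$J_t(\phi_t-\vartheta)=t\bar u_t-\vartheta.$$
The conditional variance of $\phi_t-\phi_{t-1}$ equals the expected decrease in posterior variance. It is at most
$$v_t=\sigma_k^2\,\mathbb E[x_l(t)^2\mid\mathcal F_{t-1}]/J_{t-1}^2.$$
As a function of the data, this conditional expectation does not involve $\vartheta$, because $l$ precedes $k$.

*A variance $\vartheta=\sigma_k^2$.* Use the inverse gamma prior with shape $3$ and scale $1$. Put $u_t=e_k(t)^2-\vartheta$ and $J_t=t+4$. Then $\phi_t=(2+\sum_{s\le t}e_k(s)^2)/J_t$, so
$$J_t(\phi_t-\vartheta)=t\bar u_t+2-4\vartheta.$$
The posterior second moment of $\vartheta$ is at most $2\phi_t^2$. Hence the conditional variance of $\phi_t-\phi_{t-1}$ is at most $v_t=6\phi_{t-1}^2/J_t^2$.

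In both cases put $\Gamma_t=\sum_{s\le t}g_sJ_s/s$. Under the mixture law $\phi_t$ is a martingale, so (M) gives, almost surely,
$$\sum_{t\le T}\Gamma_{t-1}(\phi_t-\phi_{t-1})=O\Big(1+\Big(\sum_{t\le T}\Gamma_{t-1}^2v_t\Big)^{2/3}\Big). \tag{13}$$
This event is jointly measurable in the trajectory and the other coordinates of $\theta$. The priors have positive densities. By Fubini's theorem, (13) therefore holds $\mathbb P_\theta$-almost surely for almost every $\theta$.

Let $\mathcal Z$ be the union of the exceptional sets over the finitely many triples and coordinates, together with the plants discarded in Section II. Its definition does not involve $\kappa$.

**Step 2: the data do not predict $\bar u_t$.** Fix $\theta\notin\mathcal Z$ and work on $\Omega_\kappa$. In both cases $J_t/t$ has a positive limit.

The sum $t\bar u_t$ is either a sum of independent identically distributed variables, or can be embedded in a Brownian motion at time $\sigma_k^2(J_t-1)$. The law of the iterated logarithm gives
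$$|\bar u_T|+|\phi_T-\vartheta|=O\big(\sqrt{\log\log T/T}\big). \tag{14}$$
It follows that $v_t=O(\omega_{t-1}/t^2)$ in both cases.

Write $S_T=\sum_{t\le T}g_t^2$. The sequence $g_tJ_t/t$ is bounded, and $\Gamma_t/t$ is its running mean. Lemma VII.1(b) and (H) give $\sum_{t\le T}\Gamma_{t-1}^2v_t=O(1+S_T)$. Also $\Gamma_T=O(\sqrt{TS_T})$.

Since $\bar u_t=(J_t/t)(\phi_t-\vartheta)+O(1/t)$, summation by parts yields
$$\sum_{t\le T}g_t\bar u_t=\Gamma_T(\phi_T-\vartheta)-\sum_{t\le T}\Gamma_{t-1}(\phi_t-\phi_{t-1})+O(\sqrt{S_T}).$$
By (13) and (14),
$$\sum_{t\le T}g_t\bar u_t=O\big(1+S_T^{2/3}+\sqrt{S_T\log\log T}\big)=o(\log T+S_T). \tag{15}$$

**Step 3: conclusion.** Now suppose that $b_{ji|U}=0$. By (3) and Lemma VII.1(c), the sequence $\bar\xi_t-\|r_{i|U\setminus i}\|^2g_t$ is in $\ell^2$.

Next, $\bar\zeta_t-\bar u_t$ is in $\ell^2$ and is $O(t^{-1/2})$. This difference is zero unless $\zeta=\varepsilon_k^2$ for a controller $k$. In that case it is the running mean of the last two terms of (12). The conditional variances of the middle term sum to $O(\sqrt t)$ by (10), so its running mean is $O(t^{-2/3})$ by (M). The last term is in $\ell^2$, so (H) and the Cauchy–Schwarz inequality apply to it.

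Lemma IV.2 and (7) give $R_T(\zeta)=O(\log T)$. With the two approximations above, (15) becomes
$$R_T(\xi,\zeta)=o(\log T+R_T(\xi)).$$
By (14), $T\bar\zeta_T^2=O(\log\log T)$, and so
$$T\bar\xi_T\bar\zeta_T=o(\log T+T\bar\xi_T^2).$$
Finally, $\zeta\in\mathcal T_C^\perp$, so Lemma IV.2 gives $D_T(\zeta,\xi)=o(\log T+R_T(\xi))$. Substituting these three estimates in (7) proves (8). ∎

### E. Proof of Lemma IV.5

Let $f,g$ be the two factors of $\xi=r_{j|U}\,r_{i|U\setminus i}$, in either order. Since $b_{ji|U}=0$, each factor is orthogonal to every variable that occurs in the other. Write $f=f^L+\sum_kf_k\varepsilon_k$, where $f^L$ is the projection on the lagged variables. Put
$$I=\{k:f_k\neq0\},\qquad Z=\{l:\langle g,x_l\rangle\ne0\}.$$
The set $Z$ contains a lagged index only if $g=r_{i|U\setminus i}$ and that index is $i$. In this case $f=r_{j|U}$, so $f^L=0$. No variable in $Z$ occurs in $f$, and therefore
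$$\sum_{k\in I}f_kA_{kl}=0\qquad(l\in Z). \tag{16}$$
By (2), orthogonality to $\varepsilon_k^2$ gives $\langle g,\varepsilon_k\rangle=0$ for $k\in I$. That is,
$$\sum_{l\in Z}A_{kl}\langle g,x_l\rangle=0\qquad(k\in I). \tag{17}$$
If $k\in I$ is a plant node, orthogonality to $\varepsilon_kx_l$ shows that no parent $l$ of $k$ lies in $Z$. Then (17) gives $k\notin Z$. So the plant rows of the submatrix $A_{IZ}$ vanish.

By (16) and (17), every row of $A_{IZ}$ is a combination of the other rows, and every column is a combination of the other columns. Deleting one row or column therefore preserves its rank.

By non-degeneracy, the rank of any submatrix of $A_{IZ}$ equals the largest number of its nonzero entries in distinct rows and columns. By König's theorem, this is the least number of rows and columns that cover its nonzero entries. If $A_{IZ}$ were nonzero, deleting one member of a least cover would lower the rank. Hence $A_{IZ}=0$.

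Thus $\langle f,\varepsilon_k\rangle\langle g,x_l\rangle=0$ whenever $l\in fa(k)$. The same holds with $f$ and $g$ exchanged, and (2) gives $\xi\perp\mathcal T(G)$. ∎

### F. Proof of Lemma IV.6

We use induction on the number of present variables; the empty case is trivial. Write $\mathcal T$ for the common space, $\prec$ for $\pi$, and $\varepsilon_k=\sum_lA_{kl}x_l$ for the $\pi$-residuals. Let $s$ be the last node of $\pi'$, and let $F$ consist of $s$ and its parents in $G'$. A monomial $x_sx_l$ can occur in an element of $\mathcal T$ only if $l\in F$.

Put $q_k=A_{ks}/\|\varepsilon_k\|^2$ and $r=\sum_kq_k\varepsilon_k$. The form $r$ is proportional to $\varepsilon'_s$, because $\varepsilon'_s$ is orthogonal to every variable except $x_s$. Hence $rx_l\in\mathcal T$ for all $l\in F$.

For a linear form $f$, let $f^{\prec k}$ be its projection on the predecessors of $k$, and let $f_k$ be its coefficient along $\varepsilon_k$. The component of $rf$ in the block of $k$ is $\varepsilon_k(q_kf^{\prec k}+f_kr^{\prec k}+q_kf_k\varepsilon_k)$. Therefore
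$$q_kf^{\prec k}+f_kr^{\prec k}\in\operatorname{span}\{x_l:l\in pa(k)\}\qquad\text{for }f=x_m,\ m\in F. \tag{18}$$

**The neighbors of $s$.** Suppose that $q_k\neq0$. For $l\in fa(k)$, the form $\varepsilon_kx_l$ contains $x_sx_l$, so $l\in F$. Conversely, (18) shows that every $m\in F$ with $m\prec k$ is a parent of $k$. Thus
$$q_k\ne0\quad\Longrightarrow\quad fa(k)=\{l\in F:l\preceq k\}. \tag{19}$$
In particular, (19) applies to $k=s$.

Let $k\succ s$. The coefficient of $x_s$ in $r^{\prec k}$ is $\sum_{m\prec k}A_{ms}^2/\|\varepsilon_m\|^2>0$, where $m$ runs over present nodes. If $k\in F$, then $s\to k$ is an edge of $G$. This follows from (19) when $q_k\ne0$, and from (18) with $f=x_k$ when $q_k=0$. Conversely, if $s\to k$ is an edge, then $\varepsilon_kx_s$ contains $x_sx_k$, so $k\in F$. Hence the neighbors of $s$ are $F\setminus\{s\}$ in both graphs.

**Removing $s$.** After $x_s$ is deleted, the residual of $k$ is unchanged if $q_k=0$. If $q_k\neq0$ and $k\succ s$, it becomes
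$$\tilde\varepsilon_k=\varepsilon_k-c_kr^{\prec k},$$
with $c_k$ chosen to eliminate $x_s$. Indeed, $\langle r^{\prec k},x_l\rangle=\langle r,x_l\rangle=0$ for $l\prec k$ with $l\neq s$. By (19), $\tilde\varepsilon_k$ involves only $fa(k)\setminus\{s\}$. So $G-s$ fits the restricted order.

For such $k$ and for $l\in fa(k)$, (19) also gives
$$r^{\prec k}x_l=rx_l-\sum_{m\succeq k}q_m\varepsilon_mx_l\in\mathcal T.$$
Thus $\mathcal T(G-s)$ consists of elements of $\mathcal T$ that do not involve $x_s$. The space of all such elements is $\mathcal T(G'-s)$. Both spaces have dimension $\dim\mathcal T-|F|$, so they are equal. Induction proves (a).

**Colliders.** If some child $k$ of $s$ has $q_k=0$, the conclusion of (b) holds with $V'=V$.

Otherwise (19) applies to every child of $s$. Each child is then adjacent to all other members of $F$, and all its parents lie in $F$. So two non-adjacent neighbors of $s$ are both parents of $s$ in $G$, as they are in $G'$. Moreover, in neither graph does $s$ share a child with a non-adjacent node.

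Hence the two graphs agree on all colliders with non-adjacent parents that involve $s$. Any disagreement persists between $G-s$ and $G'-s$. Since $\mathcal T(G-s)\subseteq\mathcal T$, induction proves (b). ∎
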